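\documentclass[11pt,letterpaper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{array}
\usepackage{hyperref}

\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\begin{document}

\title{Envy, Utility, and Revenue Maximization:\\
A Short Proof of a Theorem of Fiat and Wingarten}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller with an unlimited supply of items sets prices for bundles and faces
$m$ single minded agents whose valuations are known. Fiat and Wingarten (2009)
proved that an envy free allocation/pricing of maximum revenue can then be
found in polynomial time. Their proof goes through weighted independent sets in
perfect graphs.

We give a short proof of this theorem. Writing revenue as welfare minus utility
removes the envy constraints: the optimal revenue is the maximum of one
explicit function over \emph{all} subsets of the agents. A single minimum cut,
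in a network with $O(m^2)$ nodes and arcs, finds this maximum. The only outside
fact that the proof uses is that minimum cuts can be computed in polynomial
time.
\end{abstract}

\section{Introduction}

In subset pricing, a seller names a price $p(S)\ge 0$ for every set $S$ of
items, with $p(\emptyset)=0$. The price of a set need not be a sum of item
prices. Agent $i$ has a publicly known valuation $v_i(S)$ for each set. She is
allocated one set $a_i$, possibly empty, and pays $p(a_i)$. Supply is
unlimited, so the allocated sets may overlap arbitrarily.

\begin{definition}\label{def:ef}
An allocation/pricing $(a,p)$ is \emph{envy free} if, for every agent $i$, the
set $a_i$ maximizes $v_i(S)-p(S)$ over all sets $S$. Its \emph{revenue} is
$\sum_i p(a_i)$.
\end{definition}

An agent is single minded if she cares only about obtaining one particular
bundle. Even with such agents the seller has a trade-off to resolve. Serving an
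agent brings in a payment, but it also makes every part of her bundle available
for at most her valuation, and this may lower the payments of others.

Fiat and Wingarten showed that the best trade-off can be found in polynomial
time \cite[Theorem~10]{FW09}. This is the leading result of their paper, and it
is the one we reprove. Their results on multi envy freeness and on the highway
problem are not treated here.

\section{Our Results}

We prove the theorem in full: supply is unlimited, and the single minded agents
have arbitrary bundles and arbitrary nonnegative rational valuations. The proof
has two steps.

\begin{enumerate}
\item For a set $W$ of agents, offer the bundle of each member at a price equal
to her valuation. Let $F(W)$ be the total valuation of $W$ minus the utility
that all agents, inside or outside $W$, can draw from these offers. Then the
optimal revenue is $\max_W F(W)$ (Lemma~\ref{lem:formula}).
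\item A maximizer of $F$ can be read off a minimum cut (Lemma~\ref{lem:cut}).
\end{enumerate}

The simplification lies in the first step. Not every set of agents can be the
set of winners of an envy free solution, but we never need to exclude the sets
that cannot. For every $W$, the value $F(W)$ is a lower bound on a revenue that
the seller can achieve. What remains is one yes/no choice per agent, with no
price variables and no constraints. Table~\ref{tab:routes} compares this with
the original proof, and with the shortest derivation from later literature that
we know of. Both are described in Section~\ref{sec:related}.

\begin{table}[t]
\centering
\small
\begin{tabular}{|>{\raggedright\arraybackslash}p{0.21\textwidth}
|>{\raggedright\arraybackslash}p{0.23\textwidth}
|>{\raggedright\arraybackslash}p{0.22\textwidth}
|>{\raggedright\arraybackslash}p{0.25\textwidth}|}
\hline
Route & Choices & Constraints & Algorithm used\\
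\hline
Original proof \cite{FW09} & up to $m$ price increments per agent &
independence in an auxiliary graph & independent set in perfect graphs\\
\hline
Derivation from \cite{ZCC21} & one of up to $m+1$ prices per agent &
prices ordered by inclusion & minimum cut, $O(m^3)$ arcs\\
\hline
This paper & one bit per agent & none & minimum cut, $O(m^2)$ arcs\\
\hline
\end{tabular}
\medskip
\caption{Three routes to the theorem ($m$ is the number of agents).}
\label{tab:routes}
\end{table}

Section~\ref{sec:matching}, which is not part of the proof, shows that the
problem contains the computation of the maximum matching size of a bipartite
graph, already when all valuations are $1$ or $2$. This explains why a cut
algorithm appears.

\section{Related Work}\label{sec:related}

The algorithmic study of envy free revenue maximization was initiated by
Guruswami et al.~\cite{GHK05}, for item prices. For subset prices, Fiat and
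Wingarten~\cite{FW09} split each valuation into increments and make the
increments the vertices of a weighted graph. They translate between optimal
pricings and maximum independent sets, using an augmentation argument in one
direction. They then orient the graph transitively, conclude that it is
perfect, and apply the algorithm of Gr\"otschel, Lov\'asz and
Schrijver~\cite{GLS81}. Network flow can replace this last algorithm on
comparability graphs~\cite{Moh85}, but the translation and the orientation are
still needed.

Perfect graphs were used earlier by Chen, Ghosh and Vassilvitskii~\cite{CGV11},
for unit demand buyers with metric substitution costs. The idea that optimal
prices are determined by the valuations of a set of served agents appears in
both \cite{CGV11} and \cite{FW09}, and our prices $p_W$ below are of this kind.
The identity ``revenue equals welfare minus utility'' is standard in auction
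theory. Our contribution is to combine the two into an unconstrained formula
for the optimum, which we have not seen elsewhere.

\medskip
\noindent{\bf Order Constraints and Minimum Cuts}

Alon, Mansour and Tennenholtz~\cite{AMT13} optimize arbitrary revenue functions
when the prices of neighbors in a network must be close. Bach~\cite{Bac18}
treats nonconvex objectives under order constraints by submodular optimization.
Closest to our problem, Zhang, Cheng and Conitzer~\cite[Theorem~3]{ZCC21} use a
minimum cut to assign linearly ordered outcomes to types at minimum total cost,
subject to order constraints between types.

The theorem of Fiat and Wingarten can be derived from this last result, although
we have not seen the derivation in print. One restates envy freeness as an
order constraint on the prices of all requested bundles, shows that a finite
list of prices suffices, and then encodes the many-valued prices and their
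constraints as a cut, repeating each constraint at every price level. Our proof
needs neither the reduction to a price list nor the encoding of order
constraints, and it uses no result of these papers.

The devices in our network are classical. Arcs of infinite capacity force one
choice to follow from another, as in the selection and closure problems of
Rhys~\cite{Rhy70} and Picard~\cite{Pic76}. A path whose cut position determines
a cost is used by Ishikawa~\cite{Ish03} and in~\cite{ZCC21}.

\section{Notation and Definitions}

There are $n$ items and $m$ single minded agents. Agent $i$ is given by a
nonempty bundle $S_i$ and a rational number $v_i\ge0$. Her valuation $v_i(S)$
is $v_i$ if $S_i\subseteq S$, and $0$ otherwise. (An agent who requests the
empty bundle pays nothing and can be ignored.) Bundles and valuations may
repeat.

Agent $i$ \emph{wins} if $S_i\subseteq a_i$. Her \emph{utility} is
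$z_i=v_i(a_i)-p(a_i)$. Summing over the agents gives
\begin{equation}\label{eq:account}
\text{revenue}\;=\;\sum_{j\text{ wins}}v_j\;-\;\sum_{i=1}^m z_i .
\end{equation}

A \emph{cut} in a directed network is a partition of the nodes into a source
side, containing the source $s$, and a sink side, containing the sink $t$. Its
capacity is the total capacity of the arcs from the source side to the sink
side. For nonnegative rational capacities, a cut of minimum capacity can be
found in polynomial time~\cite{EK72}.

\subsection{Envy for Single Minded Bidders}

\begin{observation}\label{obs:envy}
In an envy free allocation/pricing, $z_i\ge0$ for all $i$, and
$z_i\ge v_i-v_j$ whenever $j$ wins and $S_i\subseteq S_j$.
\end{observation}

\begin{proof}
Comparison with the empty set gives $z_i\ge 0$. In particular, a winner $j$ pays
at most $v_j$. If $S_i\subseteq S_j$, comparison with $a_j$ then gives
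$z_i\ge v_i-p(a_j)\ge v_i-v_j$. \qed
\end{proof}

Fiat and Wingarten also use a pairwise form of envy freeness
\cite[Observation~5]{FW09}, in which an agent compares her outcome only with
receiving nothing and with the outcomes of other agents. The proof above makes
only these comparisons, and our upper bound on revenue uses only
Observation~\ref{obs:envy} and \eqref{eq:account}. Our output satisfies
Definition~\ref{def:ef}, so it is feasible and optimal under both forms.

\section{Polynomial Time Revenue Maximization (Unlimited Supply, Single Minded
Bidders)}

\begin{theorem}[Fiat and Wingarten]\label{thm:main}
Given single minded agents and an unlimited supply of items, one can find an
envy free allocation/pricing of maximum revenue in polynomial time.
\end{theorem}

The idea is to keep track of utilities rather than prices. For an arbitrary set
$W$ of agents, define
\begin{align*}
u_i(W)&=\max\bigl(\{0\}\cup\{v_i-v_j : j\in W,\ S_i\subseteq S_j\}\bigr),\\
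F(W)&=\sum_{j\in W}v_j-\sum_{i=1}^m u_i(W).
\end{align*}

\begin{lemma}\label{lem:formula}
The maximum envy free revenue equals $\max_W F(W)$. From any set $W$ one can
compute, in polynomial time, an envy free allocation/pricing with revenue at
least $F(W)$.
\end{lemma}

\begin{proof}
Take any envy free allocation/pricing, and let $W$ be its set of winners.
Observation~\ref{obs:envy} says that $z_i\ge u_i(W)$ for all $i$. By
\eqref{eq:account}, the revenue is at most $F(W)$.

Conversely, take any set $W$, and price each nonempty set $S$ at
\[
p_W(S)=\min\{v_j : j\in W,\ S\subseteq S_j\}.
\]
If there is no such $j$, use the prohibitive price $1+\max_j v_j$. (The set $W$
is a concise description of this pricing.) Give agent $i$ the bundle $S_i$ if
$p_W(S_i)\le v_i$, and nothing otherwise.

Prices are nonnegative and enlarging a set never lowers its price, so one of
$S_i$ and $\emptyset$ is a best choice for agent $i$. She receives the better of
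the two. The result is therefore envy free, and
$z_i=\max\{0,\,v_i-p_W(S_i)\}=u_i(W)$. Every $j\in W$ wins, because
$p_W(S_j)\le v_j$. Any further winners only add nonnegative terms to the first
sum in \eqref{eq:account}, so the revenue is at least $F(W)$. \qed
\end{proof}

\subsection{Construction of the Network}

It remains to maximize $F$. Number the agents so that $v_1\ge\dots\ge v_m$. The
network has a source $s$, a sink $t$, a node $j$ for each agent, and a node
$(i,j)$ for each pair $i\le j$. Its arcs are as follows.
\begin{itemize}
\item For each $j$, an arc $s\to j$ of capacity $v_j$.
\item For each $i\le j$ with $S_i\subseteq S_j$, an arc $j\to(i,j)$ of infinite
capacity.
\item For each $i$, a path
\[
P_i:\quad (i,i)\to(i,i+1)\to\dots\to(i,m)\to t,
\]
in which the arc leaving $(i,j)$ has capacity $v_i-v_j$.
\end{itemize}
The capacities along each path are nonnegative and nondecreasing.

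\begin{lemma}\label{lem:cut}
Among the cuts whose source side contains exactly the agent nodes in $W$, the
least capacity is $\sum_{j=1}^m v_j-F(W)$.
\end{lemma}

\begin{proof}
The arcs leaving $s$ contribute $\sum_{j\notin W}v_j$. With the agent nodes
fixed, each path $P_i$ can be treated separately. It suffices to show that its
least contribution is $u_i(W)$.

Let $J=\{j\in W : j\ge i,\ S_i\subseteq S_j\}$. Only these $j$ matter in
$u_i(W)$, since $v_i-v_j\le0$ for $j<i$. Avoiding the infinite arcs into $P_i$
means exactly that $(i,j)$ is on the source side for all $j\in J$. If $J$ is
empty, put all of $P_i$ on the sink side, at cost $0=u_i(W)$. Otherwise let
$k=\max J$. Some arc between $(i,k)$ and $t$ must be cut, and the first is the
cheapest. Putting precisely $(i,i),\dots,(i,k)$ on the source side cuts only
that arc, at cost $v_i-v_k=u_i(W)$. \qed
\end{proof}

The network has $O(m^2)$ nodes and arcs, and is built with $O(m^2)$ inclusion
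tests. The cut with source side $\{s\}$ has capacity $\sum_j v_j$, so
$1+\sum_j v_j$ can stand in for infinity. Compute a minimum cut, and let $W$ be
the set of agents on its source side. By Lemma~\ref{lem:cut}, $W$ maximizes
$F$, and Lemma~\ref{lem:formula} turns it into an optimal envy free
allocation/pricing. Theorem~\ref{thm:main} follows. \qed

\begin{remark}
A reader who accepts polynomial time minimization of submodular
functions~\cite{GLS81} can skip the network. We have
$u_i(A\cup B)=\max\{u_i(A),u_i(B)\}$ and
$u_i(A\cap B)\le\min\{u_i(A),u_i(B)\}$. Adding these shows that each $u_i$, and
hence $-F$, is submodular. The theorem then follows from
Lemma~\ref{lem:formula} alone.
\end{remark}

\section{Bipartite Matching as a Special Case}\label{sec:matching}

Any algorithm for Theorem~\ref{thm:main} also computes the size of a maximum
matching in a bipartite graph.

\begin{proposition}
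Let $G$ be a bipartite graph with sides $L$ and $R$ and maximum matching size
$\nu$, and let $N(\cdot)$ denote neighborhoods in $G$. Take $L\cup R$ as the
items, in unlimited supply. For each $x\in L$ let an agent request $\{x\}$ with
valuation $2$. For each $y\in R$ let an agent request $\{y\}\cup N(y)$ with
valuation $1$. Then the maximum envy free revenue is $2|L|+|R|-\nu$.
\end{proposition}

\begin{proof}
Here $u_i(W)=1$ if $i\in N(W\cap R)$, and $u_i(W)=0$ otherwise. Thus $F$ is
maximized at a set $L\cup Y$ with $Y\subseteq R$, and
\[
F(L\cup Y)=2|L|+|Y|-|N(Y)|=2|L|+|R|-\bigl|(R\setminus Y)\cup N(Y)\bigr|.
\]
Each set $(R\setminus Y)\cup N(Y)$ is a vertex cover of $G$. Each vertex cover
$K$ contains one of these sets, namely the one with $Y=R\setminus K$. By
K\H{o}nig's theorem, the smallest vertex cover of $G$ has size $\nu$. Now apply
Lemma~\ref{lem:formula}. \qed
\end{proof}

\end{document}
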